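\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbf 1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A simple proof of a lower bound for the constant\\ in the Bikelis--Petrov inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shevtsova proved that the universal constant $A$ in the Bikelis--Petrov non-uniform estimate in the central limit theorem exceeds $1.6153$. We show that the stronger bound $A\ge2$ follows from one jump of the distribution function of a random sign. The proof has no parameter to choose, involves no numerical evaluation, and uses only the continuity of the normal distribution function. Two random signs and a short calculation give $A>3.4$. We also include a condensed derivation, from the original example, of Shevtsova's lower bounds for the constants in the Nagaev--Bikelis inequality with moments of order $2+\delta$, $\delta\in[0,1]$, and in its structural versions. All the bounds also hold for identically distributed summands.
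\end{abstract}

\section{Introduction}

Consider independent centered random variables (r.v.'s) $X_1,\ldots,X_n$ whose variances $\sigma_k^2$ are finite and not all zero. Write $\Phi$ for the standard normal distribution function (d.f.) and put
$$
B_n^2:=\sum_{k=1}^n\sigma_k^2,\quad
\overline F_n(x):=\Prob(X_1+\ldots+X_n<xB_n),\quad
\Delta_n(x):=|\overline F_n(x)-\Phi(x)|.
$$
For $z>0$ and $\delta\in[0,1]$ we need the quantities
\begin{gather*}
L_n(z):=\frac1{B_n^2}\sum_{k=1}^n\E X_k^2\I(|X_k|>zB_n),\\
L_{2+\delta,n}:=\frac1{B_n^{2+\delta}}\sum_{k=1}^n\E|X_k|^{2+\delta},\qquad
T_{2+\delta,n}:=\frac1{B_n^{2+\delta}}\sum_{k=1}^n\sigma_k^{2+\delta}.
\end{gather*}

Non-uniform estimates bound $\Delta_n(x)$ by a quantity that decays in $|x|$. When $L_{2+\delta,n}$ is finite, one has, for every $s\ge0$,
\begin{equation}\label{NB}
(1+|x|^{2+\delta})\Delta_n(x)\le K_s(\delta)\big(L_{2+\delta,n}+sT_{2+\delta,n}\big),\qquad x\in\R,\ n\ge1,
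\end{equation}
where $K_s(\delta)$ depends on $s$ and $\delta$ alone. The case $s=0$ is the inequality of Nagaev~\cite{Nagaev} (1965, for identically distributed (i.i.d.) summands and $\delta=1$) and Bikelis~\cite{Bikelis} (1966, in general). For the structural versions with $s>0$ and for upper bounds on $K_s(\delta)$ see~\cite{Shevtsova2017}.

Bikelis~\cite{Bikelis} also gave an estimate that needs only second moments. With an absolute constant $A$, for all $x$ and $n$,
\begin{align}
\Delta_n(x)&\le\frac{A}{(1+|x|)^3}\int_0^{1+|x|}L_n(z)\,dz\label{Bint}\\
&=\frac{A}{(1+|x|)^3B_n^3}\sum_{k=1}^n\E X_k^2\min\{|X_k|,(1+|x|)B_n\}\label{Bmin}\\
&=A\sum_{k=1}^n\bigg[\frac{\E X_k^2\I(|X_k|>b)}{b^2}+\frac{\E|X_k|^3\I(|X_k|\le b)}{b^3}\bigg],\label{Bsplit}
\end{align}
where $b=(1+|x|)B_n$. (The integral is scaled differently in~\cite{Shevtsova2020}. The two versions agree when $B_n=1$, which is the only case in which we apply it.)

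In 1979 Petrov~\cite{Petrov} restated this estimate in terms of the class $\mathcal G$ of even functions $g\ge0$ that are positive on $(0,\infty)$ and for which both $g(u)$ and $u/g(u)$ are non-decreasing there. Whenever $g\in\mathcal G$ and the expectations are finite,
\begin{equation}\label{P}
\Delta_n(x)\le\frac{A\sum_{k=1}^n\E X_k^2g(X_k)}{(1+|x|)^2B_n^2\,g((1+|x|)B_n)},\qquad x\in\R,\ n\ge1,
\end{equation}
with one constant $A$ serving for all $g$. Korolev and Popov~\cite{KorolevPopov} showed that one may take $A=47.65$, and $A=39.32$ for i.i.d.\ summands. A fuller history is given in~\cite{Shevtsova2020}.

In the opposite direction, a result of Chistyakov~\cite{Chistyakov} implies $K_0(1)\ge1$. Pinelis~\cite{Pinelis} obtained $K_0(1)>1.0135$ by testing~\eqref{NB} on a single centered Bernoulli summand. Shevtsova~\cite{Shevtsova2020} carried this example over to all $s$ and $\delta$, and to the constant $A$. Theorem~1 of her paper asserts that
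\begin{equation}\label{old}
A\ge a(0.15)>1.6153,\qquad
a(p):=\big(1+\sqrt{q/p}\,\big)^2\big(\Phi(\sqrt{q/p}\,)-q\big),
\end{equation}
where, as everywhere below, $q=1-p$. Her proof applies~\eqref{P} with $g\equiv1$ to the family of standardized two-point laws and then selects $p=0.15$. The last inequality in~\eqref{old} is a numerical evaluation:
$$
a(0.15)=11.4276\ldots\times(0.15-0.008645\ldots)=1.61534\ldots
$$
We know of no other proof of this bound for $A$, and of no earlier improvement.

\section{Main results}

Below, $A$ is any constant for which one of the inequalities \eqref{Bint}--\eqref{P} holds (for all $g\in\mathcal G$ in the case of~\eqref{P}), and $K_s(\delta)$ is any constant for which~\eqref{NB} holds. It suffices that the inequality in question hold for i.i.d.\ summands.

\begin{theorem}\label{ThA}
For every $p\in(0,1)$,
$$
A\ge2>a(p).
$$
In particular, $A>a(0.15)$ and $A>1.6153$.
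\end{theorem}

Thus both bounds for $A$ in~\eqref{old} follow without evaluating $a(0.15)$. The point is to keep the cubic decay in $x$. For a r.v.\ taking the values $\pm1$, the choice $g\equiv1$ makes the right-hand side of~\eqref{P} larger by the factor $1+|x|$ than the choice $g(u)=|u|$. Once this factor is recovered, it is enough to know that a continuous function misses one of the two sides of a jump by at least half its height. This last device is classical: it is the usual way to see that the order $n^{-1/2}$ in the Berry--Esseen theorem cannot be improved (see~\cite{Esseen} for lattice distributions and~\cite{HippMattner} for sums of random signs). The use of a single summand follows \cite{Pinelis,Shevtsova2020}.

The next statement is Theorem~2 of~\cite{Shevtsova2020}, included so that both theorems of that paper are proved here. For it we claim no new idea. The example is that of Pinelis and Shevtsova, and we only shorten the calculation by leaving the summand unnormalized and using Markov's inequality for the normal tail.

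\begin{theorem}\label{ThK}
Let $\delta\in[0,1]$ and $s\ge0$; the value $s=0$ corresponds to the Nagaev--Bikelis inequality. Then
\begin{equation}\label{Ksup}
K_s(\delta)\ge\sup_{0<p<1}
\frac{q^{\delta/2}\big(p^{1+\delta/2}+q^{1+\delta/2}\big)}{p^{1+\delta}+q^{1+\delta}+s(pq)^{\delta/2}}
\bigg|1-\frac{\Phi(-\sqrt{q/p}\,)}p\bigg|.
\end{equation}
Consequently,
\begin{equation}\label{Klim}
K_s(0)\ge\frac1{1+s},\qquad K_s(\delta)\ge1\quad\text{for }\delta\in(0,1].
\end{equation}
\end{theorem}

At the price of estimating one value of $\Phi$, random signs give more than twice the bound~\eqref{old}. The proofs of the two theorems do not depend on this supplement.

\begin{proposition}\label{PropTwo}
$A\ge(10+7\sqrt2\,)\big(\Phi(\sqrt2\,)-\tfrac34\big)>3.4$.
\end{proposition}

\section{Proofs}

\subsection{Proof of Theorem~\ref{ThA}}

Let $n=1$ and $\Prob(X_1=1)=\Prob(X_1=-1)=\frac12$. Since $|X_1|=B_1=1$, each of \eqref{Bint}--\eqref{Bsplit}, and also~\eqref{P} with $g(u)=|u|$, reads
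$$
\Delta_1(x)\le\frac A{(1+|x|)^3}.
$$
At $x=1$ the d.f.\ $\overline F_1$ jumps by $\frac12$, whereas $\Phi$ is continuous. Hence
$$
\frac12\le\Delta_1(1)+\Delta_1(1+)\le\frac A8+\frac A8,
$$
that is, $A\ge2$. Finally, $\Phi<1$ gives
$$
a(p)<\big(1+\sqrt{q/p}\,\big)^2p=(\sqrt p+\sqrt q\,)^2\le2(p+q)=2.
$$
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{ThK}}

Let $n=1$ and $r=2+\delta$, and let $X_1$ equal $q$ with probability $p$ and $-p$ with probability $q$. Then $\E X_1=0$ and $\sigma_1^2=pq$. Inequality~\eqref{NB} at $x=q/\sigma_1=\sqrt{q/p}$, multiplied by $\sigma_1^r$, reads
$$
\big((pq)^{r/2}+q^r\big)\,\big|p-\Phi(-\sqrt{q/p}\,)\big|
\le K_s(\delta)\big(qp^r+pq^r+s(pq)^{r/2}\big).
$$
Cancelling $pq$ gives~\eqref{Ksup}.

Now let $p\to0+$. Markov's inequality for the fourth moment yields $\Phi(-\sqrt{q/p}\,)\le3p^2/q^2$, so the last factor in~\eqref{Ksup} tends to $1$. The fraction in front of it equals $1/(1+s)$ if $\delta=0$ and tends to $1$ if $\delta>0$. This proves~\eqref{Klim}. \qed

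\subsection{Proof of Proposition~\ref{PropTwo}}

Let $X_1,X_2$ be independent and take the values $\pm1/\sqrt2$ with probability $\frac12$ each. Then $B_2=1$, and each of \eqref{Bint}--\eqref{P}, again with $g(u)=|u|$, reads
$$
\Delta_2(x)\le\frac A{\sqrt2\,(1+|x|)^3}.
$$
Take $x=\sqrt2$. Since $\overline F_2(\sqrt2\,)=\frac34$ and $\sqrt2\,(1+\sqrt2\,)^3=10+7\sqrt2$, the first inequality follows. For the second, integrate the exponential series term by term and stop the resulting alternating series at a negative term:
\begin{align*}
\Phi(\sqrt2\,)-\frac12=\frac1{\sqrt\pi}\int_0^1e^{-u^2}du
&>\frac1{\sqrt\pi}\Big(1-\frac13+\frac1{10}-\frac1{42}+\frac1{216}-\frac1{1320}\Big)\\
&>\frac{0.7467}{1.7725}>0.421.
\end{align*}
Therefore $(10+7\sqrt2\,)\big(\Phi(\sqrt2\,)-\frac34\big)>19.89\cdot0.171>3.4$. \qed

\begin{thebibliography}{99}

\bibitem{Bikelis}
A.~Bikelis, ``Estimates of the remainder term in the central limit theorem'', \emph{Litovsk. Mat. Sb.} (in Russian), \textbf{6}, No.~3, 323--346 (1966).

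\bibitem{Chistyakov}
G.\,P.~Chistyakov, ``On a problem of A.\,N.~Kolmogorov'', \emph{J. Math. Sci.}, \textbf{68}, No.~4, 604--625 (1994).

\bibitem{Esseen}
C.-G.~Esseen, ``Fourier analysis of distribution functions. A mathematical study of the Laplace--Gaussian law'', \emph{Acta Math.}, \textbf{77}, 1--125 (1945).

\bibitem{HippMattner}
C.~Hipp and L.~Mattner, ``On the normal approximation to symmetric binomial distributions'', \emph{Theory Probab. Appl.}, \textbf{52}, No.~3, 516--523 (2008).

\bibitem{KorolevPopov}
V.\,Yu.~Korolev and S.\,V.~Popov, ``Improvement of convergence rate estimates in the central limit theorem under weakened moment conditions'', \emph{Dokl. Math.}, \textbf{86}, No.~1, 506--511 (2012).

\bibitem{Nagaev}
S.\,V.~Nagaev, ``Some limit theorems for large deviations'', \emph{Theory Probab. Appl.}, \textbf{10}, No.~2, 214--235 (1965).

\bibitem{Petrov}
V.\,V.~Petrov, ``A limit theorem for sums of independent, nonidentically distributed random variables'', \emph{J. Soviet Math.}, \textbf{20}, No.~3, 2232--2235 (1982); Russian original 1979.

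\bibitem{Pinelis}
I.~Pinelis, ``On the nonuniform Berry--Esseen bound'', arXiv:1301.2828 (2013).

\bibitem{Shevtsova2017}
I.\,G.~Shevtsova, ``On the absolute constants in Nagaev--Bikelis-type inequalities'', in: \emph{Inequalities and Extremal Problems in Probability and Statistics}, I.~Pinelis (ed.), Elsevier, London (2017), pp.~47--102.

\bibitem{Shevtsova2020}
I.\,G.~Shevtsova, ``Lower bounds for the constants in non-uniform estimates of the rate of convergence in the CLT'', arXiv:2001.01123 (2020).

\end{thebibliography}

\end{document}
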